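# Asymptotic equivalence of jump Lévy experiments on a fixed time interval: a jump-by-jump criterion and the role of the horizon

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare, in the Le Cam distance, two sequences of experiments generated by pure jump Lévy processes observed continuously on a fixed interval $[0,T]$. Vectors of independent Poisson variables are a special case, and the parameter sets are arbitrary. For compound Poisson processes with uniformly bounded intensities, we prove that asymptotic equivalence holds if and only if it can be achieved by randomizing or deleting the jumps one at a time and adding parameter-free jumps. No domination, smoothness or compactness is required. The criterion extends to infinite activity when the small jumps have bounded likelihood ratios and carry uniformly negligible information. Under these hypotheses, equivalence at one horizon implies equivalence at every horizon. Without negligibility both conclusions fail: we construct experiments that are asymptotically equivalent exactly when $T\ge1$, and others that are so exactly when $T$ is an integer.

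## 1. Introduction

Le Cam's distance allows a statistical model to be replaced by a simpler one for all decision problems with bounded loss at once [9, 17]. Étoré, Louhichi and Mariucci [5] applied it to a pure jump Lévy process observed on a fixed interval $[0,T]$. Adapting an approach of Brown and Low [3], they showed that, under an $L_1$ approximation condition, the path can be replaced by independent Poisson variables counting the jumps in the cells of a fine grid.

Their comparison can be carried out on each jump separately, by rounding it to its cell or redistributing it inside the cell. Accordingly, their condition does not involve $T$. Le Cam's definition allows much more: a randomization may read the whole path, merge jumps or split them. This raises two questions. Does the extra freedom create new equivalences? Can the value of the fixed horizon matter?

Theorem 2.3 answers no to both when the information is carried by boundedly many jumps, in the sense of (A1)–(A3) below. It gives a necessary and sufficient condition on the Lévy measures for the asymptotic equivalence of any two such sequences of experiments. Neither experiment has to be a function of the other. For compound Poisson processes the only hypothesis is a bound on the total intensity. Theorem 2.5 shows that without (A2) the answer to both questions is yes. Equivalence can even hold at $T=1$, fail completely at $T=3/2$, and hold again at $T=2$.

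The closest earlier theory is that of infinitely divisible experiments ([9, Chapter 9], [7]). It describes exact equivalence and weak convergence through Lévy measures; see also [10] for contiguity and local asymptotic normality. Weak convergence concerns a fixed finite number of parameters, and controls the Le Cam distance only under compactness assumptions. The quantitative results of [2, 12, 14] compare Poisson or Lévy experiments with white noise, under smoothness conditions and with growing intensity. Low and Zhou [11] compare a large sample with its own Poissonization. These works do not recover the closeness of two arbitrary families of intensities from that of their Poisson experiments. One-sided Blackwell dominance is known not to be monotone in the sample size [13], whereas Theorem 2.5 concerns two-sided equivalence.

To prove Theorem 2.3 we cancel everything that the two families have in common. A second-moment identity shows that the remaining likelihood ratios are all close to $0$ or $1$. Moreover, each remaining jump must be equivalent to a configuration of at least two jumps of the other process. We show that such splitting cannot go on forever.

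Section 2 contains the definitions and results, and Section 3 the examples. Section 4 proves the criterion. A technical lemma and the proofs of the counterexamples are in the Appendix.

## 2. Statement of the main results

### 2.1. Some properties of the Le Cam distance

For experiments $\mathscr E=(P_\theta)_{\theta\in\Theta}$ and $\mathscr F=(Q_\theta)_{\theta\in\Theta}$, put
$$\delta(\mathscr E,\mathscr F)=\inf_K\sup_\theta\|P_\theta K-Q_\theta\|_{TV},\qquad \Delta(\mathscr E,\mathscr F)=\max\{\delta(\mathscr E,\mathscr F),\delta(\mathscr F,\mathscr E)\}.$$
Here $K$ ranges over transitions and $\|\cdot\|_{TV}=\frac12\|\cdot\|_1$. For $\sigma$-finite measures let $H^2(\alpha,\beta)=\int(\sqrt{d\alpha}-\sqrt{d\beta})^2$. We use the following standard facts [9, 17].

**Property 2.1.** The deficiency $\delta$ is the supremum of the deficiencies of the restrictions to finite subsets of $\Theta$. For finite $\Theta$ and standard Borel sample spaces, Markov kernels suffice. Passing to a sufficient statistic does not change $\Delta$. Bayes risks for losses in $[0,1]$ differ by at most $\Delta$.

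**Property 2.2.** The laws of Poisson random measures with intensities $\alpha$ and $\beta$ are at total variation distance at most $H(\alpha,\beta)$. The function $H^2$ is convex and subadditive in $(\alpha,\beta)$, and is at most $\|\alpha-\beta\|_1$. It does not increase when the same sub-Markov kernel is applied to both measures.

### 2.2. The parameter space

For each $m$, let $\Theta_m$ be any set and let $\nu^m=(\nu^m_\theta)_{\theta\in\Theta_m}$ be a family of Lévy measures. We call the sequence $(\nu^m)$ *tight* if there are Borel sets $B_0^m\subset B_1^m\subset\cdots$ and finite constants $C$, $M_k$, $\eta_k$, the constants not depending on $m$, such that for all $m,k$ and all $\theta,\theta'\in\Theta_m$:

* **(A1)** $\nu_\theta^m(B_k^m)\le M_k$.
* **(A2)** $\int_{(B_k^m)^c}\big(\sqrt{d\nu^m_\theta}-\sqrt{d\nu^m_{\theta'}}\big)^2\le\eta_k$, where $\eta_k\downarrow0$.
* **(A3)** $\nu^m_{\theta'}\le C\nu^m_\theta$ outside $B_0^m$.

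Typically $B_k^m=\{|y|>2^{-k}\}$. On $B_0^m$ nothing is required except bounded mass.

### 2.3. Definition of the experiments

Let $\nu=(\nu_\theta)$ be a family of Lévy measures, each at finite distance $H$ from a Lévy measure $\tilde\nu$. Under (A1) and (A2), any member of the family can serve as $\tilde\nu$. As in [5], put $\gamma_\theta=\int_{|y|\le1}y\,(\nu_\theta-\tilde\nu)(dy)$. Let $\mathscr P_T(\nu)$ be the experiment of observing on $[0,T]$ a Lévy process with triplet $(\gamma_\theta,0,\nu_\theta)$. Finite measures $\nu_\theta$ and $\tilde\nu=0$ give compound Poisson processes.

By the Lévy–Itô decomposition [15, Section 19], the path is a parameter-free function of its jumps. The jump times are independent uniform marks. Hence $\mathscr P_T(\nu)$ is equivalent to observing a Poisson random measure with intensity $T\nu_\theta$. If all the $\nu_\theta$ are carried by one finite set, this is a vector of independent Poisson variables with arbitrary means.

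A *jumpwise randomization* is a pair $(K,\kappa)$, where $K$ is a sub-Markov kernel and $\kappa$ is a measure. Independently for each jump $y$, it draws a new size from $K(y,\cdot)$, deleting the jump with the remaining probability. It then adds independent jumps with Lévy measure $\kappa$. Thus it turns $\nu_\theta$ into $\nu_\theta K+\kappa$, which we require to be $\sigma$-finite. Define
$$h(\nu,\mu)=\sup_{F\subset\Theta\text{ finite}}\ \inf_{K,\kappa}\ \max_{\theta\in F}H(\nu_\theta K+\kappa,\mu_\theta),\qquad \Delta_J(\nu,\mu)=\max\{h(\nu,\mu),h(\mu,\nu)\}.$$
As in Property 2.1, the cardinality of $F$ is unrestricted. The quantity $h$ satisfies the triangle inequality. Properties 2.1 and 2.2 give
$$\Delta\big(\mathscr P_T(\nu),\mathscr P_T(\mu)\big)\le\sqrt T\,\Delta_J(\nu,\mu).\tag{1}$$

### 2.4. Main results

**Theorem 2.3.** *Let $(\nu^m)$ and $(\mu^m)$ be tight sequences with the same parameter sets $\Theta_m$. The following are equivalent.*

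1. *$\Delta(\mathscr P_T(\nu^m),\mathscr P_T(\mu^m))\to0$ for some $T>0$.*
2. *$\Delta(\mathscr P_T(\nu^m),\mathscr P_T(\mu^m))\to0$ for every $T>0$.*
3. *$\Delta_J(\nu^m,\mu^m)\to0$.*

For an experiment $\mathscr E$, let $\mathscr E^{[T]}$ consist of a Poisson$(T)$ number of independent observations from $\mathscr E$.

**Corollary 2.4.** *For all $T,\varepsilon>0$ there is $\varepsilon'>0$ with the following property. For any two experiments on standard Borel spaces with a common, arbitrary parameter set,*
$$\Delta(\mathscr E^{[T]},\mathscr F^{[T]})\le\varepsilon'\quad\Longrightarrow\quad\Delta(\mathscr E,\mathscr F)\le\varepsilon.$$

The corollary is false for samples of size exactly two. Let $\theta$ be an affine function on a field with $q$ elements. Let $\mathscr E$ reveal a uniform point of its graph, and let $\mathscr F$ reveal $\theta$. Then $\Delta(\mathscr E^{\otimes2},\mathscr F^{\otimes2})\le1/q$, while $\Delta(\mathscr E,\mathscr F)\ge1-1/q$.

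**Theorem 2.5.** *Let $\tilde\nu$ be an infinite Lévy measure without atoms. Each of the following occurs for suitable sequences $(\nu^m)$, $(\mu^m)$ with finite parameter sets. In both cases the densities with respect to $\tilde\nu$ equal $1$ outside a set of finite measure, and tend to $1$ uniformly as $m\to\infty$.*

*(a) The distances $H(\nu_\theta^m,\tilde\nu)$ and $H(\mu_\theta^m,\tilde\nu)$ are uniformly bounded, and $\Delta(\mathscr P_T(\nu^m),\mathscr P_T(\mu^m))\to0$ if and only if $T\ge1$.*

*(b) $\Delta(\mathscr P_T(\nu^m),\mathscr P_T(\mu^m))$ tends to $0$ if $T$ is an integer, and to $1$ otherwise.*

**Remark 2.6.** In Theorem 2.5, conditions (A1) and (A3) hold with $B_k^m=\emptyset$. By (1), these equivalences cannot be obtained jump by jump. Part (a) shows that $\eta_k\to0$ cannot be weakened to boundedness. We do not know whether (A3) can be dropped from Theorem 2.3. Our proof gives no explicit value of $\varepsilon'$ in Corollary 2.4.

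## 3. Examples

The first two examples satisfy the hypotheses of Theorem 2.3 without any compactness assumption. The last two establish Theorem 2.5, as proved in Appendix A.2.

**Example 3.1.** Every sequence with $\sup_{m,\theta}\nu^m_\theta(\mathbb R)<\infty$ is tight: take $B_k^m=\mathbb R$.

**Example 3.2.** Let $0<\alpha<2$ and $s>\alpha/2$, and suppose $\tilde\nu(dy)\le A|y|^{-1-\alpha}dy$ on $[-1,1]$. Consider all Lévy measures $\nu$ such that
$$\nu(|y|>1)\le A,\qquad \Big|\log\frac{d\nu}{d\tilde\nu}(y)\Big|\le A|y|^s\quad\text{for }|y|\le1.$$
Conditions (A1)–(A3) hold with $B_k=\{|y|>2^{-k}\}$ and $\eta_k=O(2^{-k(2s-\alpha)})$. This covers both infinite activity examples of [5]. The associated grid counts of [5] are also tight. For them, use the cells meeting $\{|y|>2^{-k}\}$, which all lie in $\{|y|\ge2^{-k-1}\}$.

The next examples are families $a,b$ of intensities on a finite set, with a distinguished parameter $0$. To realize $a$ as in Theorem 2.5, represent each point $v$ by a set of $\tilde\nu$-measure $a_0(v)$, these sets being disjoint. Use the density $a_\theta(v)/a_0(v)$ on that set and $1$ elsewhere. Do the same for $b$.

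**Example 3.3 (a critical horizon).** Let $U$ be the uniform law on $\{-1,1\}^N$. Let $U_c$ be the empirical law of vectors $c_1,\dots,c_J$ in this cube, where $J=\lceil2^{N/(2m)}\rceil$. For $\Theta_m=\{0,\dots,N\}$ put
$$a_0=m(U+U_c),\qquad b_0=2mU,\qquad a_i(v)=e^{v_i/\sqrt m}a_0(v),\qquad b_i(v)=e^{v_i/\sqrt m}b_0(v).$$
For suitable $N=N_m$ and $c_1,\dots,c_J$, equivalence holds exactly when $T\ge1$.

**Example 3.4 (integer horizons).** Let $N=\lfloor m^{9/4}\rfloor$ and $\Theta_m=\{0,1\}^N$. For $1\le i\le N$ and $j\in\{\pm1,\pm2\}$ put
$$a_\theta(i,j)=m\,e^{j\theta_i/\sqrt m},\qquad b_\theta(i,j)=(m+\epsilon_j)\,e^{j\theta_i/\sqrt m},\qquad \epsilon_{\pm1}=\pm\tfrac23,\quad\epsilon_{\pm2}=\mp\tfrac1{12}.$$
The Le Cam distance tends to $0$ for integer $T$, and to $1$ otherwise.

## 4. Proofs

### 4.1. Proof of Theorem 2.3

By (1), it suffices to show that statement 1 implies statement 3. Rescale the measures so that $T=1$. We may use the same constants for both sequences, take $M_k\ge1$, and skip indices $k\ge1$ so that $\sum_k\sqrt{\eta_k}<\infty$. By symmetry, it is enough to rule out that $h(\nu^m,\mu^m)>2c_0>0$ along a subsequence.

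**STEP 1. Reduction to finite sets and passage to a limit.**

By the definition of $h$, we may take $\Theta_m$ finite. Fix $m$ and take $k$ large. Partition $B^m_k$ into finitely many cells, compatibly with $B_0^m,\dots,B_k^m$, so that the densities of the $\nu^m_\theta$ with respect to their sum are nearly constant on each cell.

The family $\nu^\circ$ of cell masses satisfies (A1)–(A3), and $h(\nu^m,\nu^\circ)=0$. Also $h(\nu^\circ,\nu^m)$ can be made arbitrarily small. Indeed, spread each cell proportionally to $\sum_\theta\nu^m_\theta$, and take for $\kappa$ the restriction of one $\nu^m_\theta$ to $(B_k^m)^c$. We may therefore assume that both families live on finite sets.

For a prior $\pi$ put
$$h_\pi^2(a,b)=\inf_{K,\kappa}\sum_\theta\pi_\theta H^2(a_\theta K+\kappa,b_\theta).$$
By convexity and the minimax theorem, there are priors $\pi_m$ with $h_{\pi_m}(\nu^m,\mu^m)>c_0$.

We now take an ultraproduct along a free ultrafilter, with the usual terminology [1, Chapters 1–3]. *Internal* objects are classes of sequences. We write $r\approx s$ if $r-s$ is infinitesimal. A number is *limited* if it is bounded by a real number, and $\operatorname{st}$ denotes its standard part. A positive number is *appreciable* if it is limited and not infinitesimal. We use countable saturation: countably many internal conditions can be satisfied simultaneously if each finite subfamily can.

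"Almost every" refers to the Loeb measure of an internal measure of limited mass. Each Loeb measurable set differs from an internal set by a null set, and almost all sections of a null set are null. A nonnegative internal function with infinitesimal integral is infinitesimal a.e. The converse holds if its $L^r$ norm is limited for some real $r>1$.

We obtain hyperfinite sets $\Theta,X,Y$, an internal prior $\pi$, and intensities $a$ on $X$ and $b$ on $Y$. They satisfy (A1)–(A3) with internal sets $X_k,Y_k$, $k\in\mathbb N$. We must prove $h_\pi(a,b)\approx0$.

Let $c=(c_\theta)$ be an internal family of measures on a discrete set, with masses $|c_\theta|$. Write $\Pi(c)$ for the corresponding family of Poisson laws. Put
$$\bar c=\sum_\theta\pi_\theta c_\theta,\qquad \ell_z=(c_\theta(z))_{\theta\in\Theta}.$$
For a nonnegative vector $\ell$, let $p[\ell]$ be the probability proportional to the coordinatewise product $\pi\ell$, or $\pi$ if this product vanishes. Thus $p_z=p[\ell_z]$ is the posterior.

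Let $\mathcal V$ be the convex set of functions $\psi(p)=\max_{u\in\mathcal U}\langle u,p\rangle$, with $\mathcal U\subset[0,1]^\Theta$ nonempty and (internally) compact. Put
$$V_\psi(c)=\sum_z\bar c(z)\psi(p_z),\qquad d(c,c')=\sup_{\psi\in\mathcal V}|V_\psi(c)-V_\psi(c')|.$$
Let $\iota(c,c')$ be the larger of $\inf_K\sum_\theta\pi_\theta\|c_\theta K-c'_\theta\|_1$ and its reverse, where $K$ is Markov. Then
$$d\le\iota\le3d.\tag2$$
This is the Bayes form of Le Cam's randomization criterion. The first inequality holds because kernels decrease $V_\psi$. For the second, the minimax theorem gives $\inf_K\sum\pi_\theta\|(c'_\theta-c_\theta K)_+\|_1\le d$, and $\psi=1$ controls the difference of the average masses. In particular $d(\Pi(a),\Pi(b))\approx0$.

If $\xi$ is a family with $\max_\theta|\xi_\theta|\le M$, then
$$d(c\otimes\xi,c'\otimes\xi)\le M\,d(c,c'),\qquad d(c,c')\le e^{2M}d\big(c\otimes\Pi(\xi),c'\otimes\Pi(\xi)\big).\tag3$$
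The first bound holds because $p\mapsto M^{-1}\sum_z\psi(p\,\xi_\cdot(z))$ belongs to $\mathcal V$. The second follows from the first and from an identity given by the binomial theorem:
$$V_\psi(c)=\sum_{r\ge0}\frac{(-1)^r}{r!}V_\psi\big(c\otimes\Pi(\xi)\otimes\xi^{(r)}\big),\qquad \xi_\theta^{(r)}=e^{|\xi_\theta|}\xi_\theta^{\otimes r}.$$

A *test* will mean a standard Lipschitz function of finitely many members of $\mathcal V$. Tests are Lipschitz for $\|\cdot\|_1$, with limited constants.

**STEP 2. Removing the common part.**

Let $W=X\sqcup Y$ and $W_k=X_k\sqcup Y_k$. Let $\sigma=a\oplus b$ be the family on $W$ equal to $a$ on $X$ and to $b$ on $Y$. Call an internal function $f:W\to[0,1]$ *admissible* if
$$h_\pi(fa,fb)\approx0\quad\text{and}\quad d\big(\Pi((1-f)a),\Pi((1-f)b)\big)\approx0.$$
The function $0$ is admissible. By saturation, some admissible $f$ maximizes
$$\sum_{k\in\mathbb N}2^{-k}M_k^{-1}\operatorname{st}\,(f\bar\sigma)(W_k).$$
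Replace $a,b$ by $(1-f)a,(1-f)b$, which still satisfy (A1)–(A3). Since $h_\pi^2$ is subadditive, it suffices to prove $h_\pi(a,b)\approx0$ for these remainders. This will follow from
$$\bar\sigma(W_k)\approx0\quad\text{for every }k\in\mathbb N.\tag4$$
Indeed, take $K=0$ and let $\kappa$ be one $b_\theta$ restricted to $Y\setminus Y_k$. Then (4) gives $\operatorname{st}h_\pi^2\le\eta_k$ for every $k$.

Identify a number $s\ge0$ with the one-point family of constant mass $s$. The remainders have the following property.

> **(R)** If $f:W\to[0,1]$ is internal and supported in some $W_k$, and $d(fa\oplus s,fb\oplus t)\approx0$ for limited $s,t\ge0$, then $\bar\sigma(f)\approx0$.

To see this, note that the kernels given by (2) yield jumpwise randomizations in both directions. Hence $h_\pi(fa,fb)\approx0$ and $d(\Pi(fa),\Pi(fb))\approx0$. By sufficiency, $\Pi(a)$ is equivalent to $\Pi((1-f)a)\otimes\Pi(fa)$, and likewise for $b$. By (3) we can cancel the second factors. So $f$ could be removed as well, and maximality gives (R).

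By (2) and Markov's inequality, we can delete an internal set of parameters of infinitesimal prior mass so that all $\pi_\theta>0$ and
$$\Delta(\Pi(a),\Pi(b))\approx0.\tag5$$
We renormalize $\pi$. This affects neither (R) nor (4).

We next construct tests $\Psi_j$ with values in $[0,1]$ such that, for a.e. $\theta$ and $\sigma_\theta$-a.e. $w$ in each $W_k$,
$$\lim_{j\to\infty}\operatorname{st}\Psi_j(p_w)=1_X(w),\qquad \|p_w-\pi\|_1\not\approx0.\tag6$$
By (R) and saturation, there is a real $\delta_j>0$ such that $d(fa,fb)\le\delta_j$ implies $\bar a(f)\le2^{-j}$ for $f$ supported in $W_j$. With $A_j=M_j/\delta_j$, every $f$ supported in $W_j$ thus satisfies
$$\bar a(f)-A_j\,d(fa,fb)\le2^{-j}.$$
Apply the minimax theorem to $f$ and $\chi\in\mathcal V-\mathcal V$. It gives a single $\chi$ with
$$\sum_{x\in X_j}\bar a(x)\big(1-A_j\chi(p_x)\big)_++\sum_{y\in Y_j}\bar b(y)\big(A_j\chi(p_y)\big)_+\le2^{-j}.$$
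Take $\Psi_j=\min\{1,(A_j\chi)_+\}$. Summing over $j$ proves the first part of (6).

For the second part, apply (R) to the indicator of $\{w\in W_k:\|p_w-\pi\|_1\le\varepsilon\}$, with $s=\bar b(f)$ and $t=\bar a(f)$. This set has infinitesimal $\bar\sigma$-mass for every infinitesimal $\varepsilon$. Saturation completes the argument.

**STEP 3. The remaining likelihood ratios are $0$ or $1$.**

For parameters $\theta,\theta'$ put
$$L_w(\theta')=\frac{\sigma_{\theta'}(w)}{\sigma_\theta(w)},\qquad \tau=\sqrt{\sigma_\theta\sigma_{\theta'}},\qquad \omega(w)=\tau(w)\log^2L_w(\theta'),$$
with $\omega=0$ where $\tau=0$. We show that
$$\omega(W)\approx0\quad\text{for a.e. }\theta\text{ and every }\theta'.\tag7$$
Since $|\sinh u|\ge|u|$, we have $\omega\le4(\sqrt{\sigma_\theta}-\sqrt{\sigma_{\theta'}})^2$. Hence $\omega(W\setminus W_n)\le8\eta_n$. On $W_n$, the densities of $\tau$ and $\omega$ with respect to $\sigma_\theta$ have limited $L^{3/2}$ norms.

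Draw $\mathbf x_1,\mathbf x_2$ independently from $\Pi(a)_\theta$. Transform them independently into $\mathbf y_1,\mathbf y_2$ by a kernel given by (5). Let $A$ be the likelihood vector of $(\mathbf x_1,\mathbf x_2)$ in $\Pi(a)^{\otimes2}$, and let $B$ be that of $(\mathbf y_1,\mathbf y_2)$ in $\Pi(b)^{\otimes2}$. Let $A^k$ be the likelihood vector of the restriction of $(\mathbf x_1,\mathbf x_2)$ to $X\setminus X_k$. Put $g_k=(e^{2a_\vartheta(X_k)})_{\vartheta\in\Theta}$, and $\ell_{\mathbf z}=\prod_i\ell_{z_i}$ for a tuple $\mathbf z$. We abbreviate $\Psi(p[\ell])$ to $\Psi(\ell)$.

Let $\Psi$ be one of the $\Psi_j$ or the constant $1$. For a.e. $\theta$ and all $k,n,r\in\mathbb N$,
$$\Psi(Ag_k\ell_{\mathbf z})\approx\Psi(Bg_k\ell_{\mathbf z})\quad\text{a.e., for independent }\mathbf z\sim(\sigma_\theta|_{W_n})^{\otimes r},\tag8$$
$$\lim_{k\to\infty}\operatorname{st}\sum_{w\in W_n}\sigma_\theta(w)\,E_\theta|\Psi(\ell_wA^k)-\Psi(\ell_w)|=0.\tag9$$
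Statement (8) is Lemma A.1(a), after tensoring both families with $g_k(\sigma|_{W_n})^{\otimes r}$. For (9), the law of the points outside $X_k$ is within total variation $\sqrt{2\eta_k}$ of a parameter-free law. By inequality (16) of the Appendix, the $\pi$-average of the sum in (9) is $O(\sqrt{\eta_k})$, which is summable.

Fix $\theta$ satisfying (6), (8) and (9). These conditions do not involve $\theta'$, which is now arbitrary. Let $\tilde E$ denote expectation when the two configurations are independent Poisson with intensity $\tau|_X$, or with intensity $\tau|_Y$ in expressions involving $B$. Let $\Lambda_i$ be the likelihood ratio of $\theta'$ against $\theta$ at $\mathbf x_i$.

Under $\tilde E$, given the union of $\mathbf x_1$ and $\mathbf x_2$, the variable $\log(\Lambda_1/\Lambda_2)$ is a sum of the terms $\log L_x(\theta')$ with independent fair signs. The Mecke formula [8, Chapter 4] therefore gives, for every bounded $F$ invariant under positive scalar multiples,
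$$\tilde E\big[\log^2(\Lambda_1/\Lambda_2)\,F(A)\big]=2\sum_{x\in X}\omega(x)\,\tilde EF(\ell_xA).\tag{10}$$
The same identity holds on $Y$.

The law defining $\tilde E$ has density $\sqrt{\Lambda_1\Lambda_2}/(E_\theta\sqrt{\Lambda_1})^2$. The denominator equals $e^{-H^2(a_\theta,a_{\theta'})}$ and is appreciable. Both $\sqrt{\Lambda_1\Lambda_2}$ and $\sqrt{\Lambda_1\Lambda_2}\log^2(\Lambda_1/\Lambda_2)$ extend continuously to $[0,\infty)^2$ and have limited $L^{3/2}$ norms. By Lemma A.1(c), they are a.e. infinitely close to their counterparts on $Y$. Consequently, if $F$ has a limited bound and $F(A)\approx F(B)$ a.e., then $\tilde EF(A)\approx\tilde EF(B)$. In that case the left sides of the two identities (10) are also infinitely close.

Choose
$$F(\ell)=e^{2\tau(X_k)}\sum_{r\ge0}\frac{(-2)^r}{r!}\int_{X_k^r}\Psi(\ell g_k\ell_{\mathbf z})\,\tau^{\otimes r}(d\mathbf z).$$
This function is bounded by $e^{4M_k}$. By (8), $F(A)\approx F(B)$ a.e., and $F(\ell_yA)\approx F(\ell_yB)$ a.e. for $y$ in each $Y_n$. Using the tail bound on $\omega$, we obtain
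$$\sum_X\omega(x)\tilde EF(\ell_xA)\approx\sum_Y\omega(y)\tilde EF(\ell_yB)\approx\sum_Y\omega(y)\tilde EF(\ell_yA).$$

The signed measure in the definition of $F$ is the convolution inverse of the Poisson law with intensity $2\tau|_{X_k}$. The vector $g_k$ cancels the corresponding exponential factor in $A$. Thus $\tilde EF(\ell A)=\tilde E\Psi(\ell A^k)$. Letting $k\to\infty$ and using (9) with Hölder's inequality, we find
$$\sum_X\omega(x)\Psi(p_x)\approx\sum_Y\omega(y)\Psi(p_y).$$
Take $\Psi=\Psi_j$ and let $j\to\infty$. By (6), $\omega(X)\approx0$. Then $\Psi=1$ gives $\omega(Y)\approx0$, which proves (7).

In particular, for a.e. $\theta$ and every $\theta'$,
$$\operatorname{st}L_w(\theta')\in\{0,1\}\quad\text{for }\sigma_\theta\text{-a.e. }w\in W_0.\tag{11}$$
By (A3) and (7), all the $\sigma_{\theta'}$ are infinitely close in $H$, outside $W_0$, to one fixed measure. Hence (R) gives $\bar\sigma(W_k\setminus W_0)\approx0$, and (5) remains true after deleting $W\setminus W_0$. From now on $W=W_0$, and $\sigma_\theta(W)\le M:=2M_0$. It remains to prove $\bar\sigma(W)\approx0$.

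**STEP 4. Every remaining jump splits.**

Fix one $\theta$ satisfying (11). Under $\Pi(a)_\theta$, the likelihood ratio of $\theta'$ against $\theta$ is a.e. infinitely close to $0$ or to $e^{|a_\theta|-|a_{\theta'}|}$. The second case has positive probability. Comparing with $b$ through Lemma A.1(c), we see that $|a_{\theta'}|-|b_{\theta'}|$ is constant in $\theta'$ up to an infinitesimal.

We apply Lemma A.1 to (5) with the prior proportional to $\pi_\theta e^{|a_\theta|}$, which has the same null sets as $\pi$. On both sides, the posterior of a configuration $\mathbf v$ is then $p_{\mathbf v}:=p[\ell_{\mathbf v}]$, up to a factor uniformly infinitely close to $1$.

For $w\in W$, apply the appropriate kernel from (5) to the one-point configuration $\{w\}$. Let $S(w,\cdot)$ be the law of the output $\mathbf v=(v_1,\dots,v_r)$. We call the $v_i$ the *children* of $w$. They lie on the side of $W$ opposite to $w$. With $C_1=2e^M$, the measures
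$$R_\theta=\Big(\sigma_\theta S-C_1\sum_{r\ge0}\frac{\sigma_\theta^{\otimes r}}{r!}\Big)_+\quad\text{satisfy}\quad\max_\theta\|R_\theta\|_1\approx0.\tag{12}$$
Here tuples are regarded as unordered configurations. So under $\sigma_\theta(w)S(w,\mathbf v)$, the number $r$ is a.e. limited, and $\mathbf v$ a.e. avoids any given $\sigma_\theta^{\otimes r}$-null set.

Write $L_{\mathbf v}=\prod_iL_{v_i}$. Call $\theta$ *good* if (6) and (11) hold and, under $\sigma_\theta(w)S(w,\mathbf v)$:

* **(P1)** $r\ge2$ a.e.
* **(P2)** For every $\theta'$, $L_w(\theta')\approx L_{\mathbf v}(\theta')$ a.e.
* **(P3)** For every internal $t>0$, the ratios $p_w(\theta)/t$ and $p_{\mathbf v}(\theta)/t$ have a.e. the same standard part in $[0,\infty]$.

Almost every $\theta$ is good. Properties (P2) and (P3) are Lemma A.1(c) and (b). For (P1), use Lemma A.1(a) and (6). The tests $\Psi_j$ exclude $r=1$. The function $\|p-\pi\|_1$ excludes $r=0$; it is a test because $\frac12+\frac14\|p-\pi\|_1\in\mathcal V$.

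Let $\theta$ be good. Call a Loeb measurable set $D\subset W$ *$\theta$-closed* if, a.e., $w\in D$ implies that all children of $w$ lie in $D$. By (12) and (P1), its Loeb measure $u$ satisfies
$$u\le C_1\sum_{r\ge2}\frac{u^r}{r!}\le C_2u^2,\qquad C_2=C_1e^M.$$
Thus $u=0$ or $u\ge1/C_2$.

It follows that every non-null closed set contains a *minimal* one, that is, a non-null closed set whose closed subsets are null or of full measure. To construct it, choose decreasing non-null closed sets, each having measure within $2^{-n}$ of the infimum possible inside its predecessor. Their intersection is closed, non-null and minimal.

For each minimal $\theta$-closed set $D$ there is an internal $t>0$ such that
$$p_w(\theta)/t\ \text{ is appreciable for a.e. }w\in D.\tag{13}$$
Indeed, the ratio
$$\frac{p_{v_i}(\theta)}{p_{\mathbf v}(\theta)}=\sum_{\theta'}p_{v_i}(\theta')\prod_{j\ne i}L_{v_j}(\theta')$$
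has $\sigma_\theta^{\otimes r}$-integral at most $M^r$, so it is a.e. limited. By (P3), the sets $\{p_w(\theta)/t\text{ is limited}\}$ and $\{p_w(\theta)/t\approx0\}$ are therefore closed. Take $D$ internal, and let $t$ be a median of $p_w(\theta)$ on $D$. By minimality the first set is full in $D$ and the second is null in $D$.

**STEP 5. Locating the posteriors on a minimal set.**

Suppose $\bar\sigma(W)\not\approx0$. We can choose a good $\theta$ with $\sigma_\theta(W)\not\approx0$ and with two further properties:

* The parameters that are not good form a null set for $\sum_w\sigma_\theta(w)p_w$.
* The number $\varepsilon_\theta:=\pi_\theta^{-1}\sum_{\theta',\mathbf v}\pi_{\theta'}R_{\theta'}(\mathbf v)\,p_{\mathbf v}(\theta)$ is infinitesimal.

Both hold for a.e. $\theta$. For the first, the $\pi$-average of the measure in question is at most $M\pi$. For the second, $\sum\pi_\theta\varepsilon_\theta\approx0$ by (12).

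Take an internal minimal $\theta$-closed set $D$ on which $\sigma_\theta(w)>0$, and take $t$ as in (13). Put $\lambda=t\pi/\pi_\theta$. For configurations in $D$ define
$$Z(\mathbf v)=\frac t{p_{\mathbf v}(\theta)}=\sum_{\theta'}\lambda_{\theta'}L_{\mathbf v}(\theta'),\qquad\text{so that}\quad p_{\mathbf v}(\theta')=\frac{\lambda_{\theta'}L_{\mathbf v}(\theta')}{Z(\mathbf v)}.\tag{14}$$
For a.e. $(w,\mathbf v)$ with $w\in D$, the number $Z(w)$ is appreciable and $Z(w)\approx Z(\mathbf v)$.

By (11) and (P2), the set $\{w\in D:L_w(\theta')\approx1\}$ is closed for every $\theta'$. So either $L_w(\theta')\approx1$ a.e. on $D$, or $L_w(\theta')\approx0$ a.e. on $D$. The first case holds exactly on the internal set
$$\Theta_*=\big\{\theta':\sigma_\theta\{w\in D:L_w(\theta')>\tfrac12\}>\tfrac12\sigma_\theta(D)\big\}.$$
We claim that
$$p_w(\Theta_*)\approx1\quad\text{for a.e. }w\in D.\tag{15}$$
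The difficulty is that $p_w$ could charge parameters whose likelihood ratio is very large at $w$ but infinitesimal at almost all other points. Let $\varrho=\sum_{w\in D}\sigma_\theta(w)p_w$. We must show that $\varrho$-a.e. $\theta'$ lies in $\Theta_*$.

Put $D_n=D\cap\{1/n\le Z\le n\}$, $D_\infty=\bigcup_{n\in\mathbb N}D_n$ and $u_n(\theta')=\sigma_{\theta'}(D_n)$. By (14), $\sum_{\theta'}\lambda_{\theta'}u_n(\theta')\le nM$.

*(i) For $\varrho$-a.e. $\theta'$, the set $D_\infty$ is not $\sigma_{\theta'}$-null.* For $w\in D$, give the triple $(\theta',w,\mathbf v)$ the mass
$$\sigma_\theta(w)p_w(\theta')S(w,\mathbf v)=\lambda_{\theta'}\sigma_{\theta'}(w)S(w,\mathbf v)/Z(w).$$
The first marginal of this measure is $\varrho$. The events $G_n=\{w\in D_n,\ \mathbf v\subset D_n,\ r\ge2,\ Z(\mathbf v)\le n\}$ increase to full measure. On $G_n$ we have $\lambda_{\theta'}\le n\pi_{\theta'}p_{\mathbf v}(\theta)/\pi_\theta$. By (12) applied to $\theta'$, the mass of $G_n\cap\{u_n(\theta')\le\delta\}$ is at most
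$$nC_2\sum_{\theta':\,u_n(\theta')\le\delta}\lambda_{\theta'}u_n(\theta')^2+n^2\varepsilon_\theta\le n^2(C_2M\delta+\varepsilon_\theta).$$
Let $\delta\to0$ and then $n\to\infty$. The set of $\theta'$ with $u_n(\theta')\approx0$ for all $n$ is $\varrho$-null.

*(ii) For $\varrho$-a.e. $\theta'$, the set $D_\infty$ is $\theta'$-closed, and under $\theta'$ the number $Z(\mathbf v)$ is a.e. appreciable when $w\in D_\infty$.* Let $\beta_{n,j}(\theta')$ be the mass, under $\sigma_{\theta'}(w)S(w,\mathbf v)$, of the event
$$w\in D_n,\quad\text{and}\quad\big(\mathbf v\not\subset D_j\ \text{ or }\ Z(\mathbf v)\notin[1/j,j]\big).$$
By (14), $\sum_{\theta'}\lambda_{\theta'}\beta_{n,j}(\theta')\le n\beta_{n,j}(\theta)$. The standard part of the right side tends to $0$ as $j\to\infty$. The contribution of $D_i$ to $\varrho$ is at most $iM\lambda$, and these contributions exhaust $\varrho$. Since $\beta_{n,j}$ decreases in $j$, we get $\lim_j\operatorname{st}\beta_{n,j}(\theta')=0$ for every $n$ and $\varrho$-a.e. $\theta'$.

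Now fix a good $\theta'$ satisfying (i) and (ii). By Step 4, $D_\infty$ contains a minimal $\theta'$-closed set $D'$. By (13) and (P3) for $\theta'$, there is $t'$ such that $p_w(\theta')$, $p_{\mathbf v}(\theta')$ and all $p_{v_i}(\theta')$ are appreciable multiples of $t'$. This holds a.e. under $\theta'$ for $w\in D'$.

By (14) and (ii), the numbers $L_w(\theta')$, $L_{\mathbf v}(\theta')$ and $L_{v_i}(\theta')$ are then appreciable multiples of $l=t'/\lambda_{\theta'}$. But $L_{\mathbf v}=\prod L_{v_i}$ with $r\ge2$. So $l^{r-1}$ is appreciable, and hence so is $l$. Thus $L_w(\theta')$ is appreciable on a subset of $D$ of positive $\sigma_{\theta'}$-measure, and therefore on a subset of positive $\sigma_\theta$-measure. This forces $\theta'\in\Theta_*$ and proves (15).

**STEP 6. Conclusion.**

Choose $n$ such that $D_n$ is not $\sigma_\theta$-null. For $\theta'\in\Theta_*$ we have $u_n(\theta')\ge\sigma_\theta(D_n)/2$, so $\lambda(\Theta_*)$ is limited. Put $\alpha_w=(L_w-1)_+$, $\beta_w=(1-L_w)_+$ and
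$$s(w)=\sum_{\theta'\in\Theta_*}\lambda_{\theta'}\alpha_w(\theta').$$
For each $\theta'\in\Theta_*$, the $\sigma_\theta$-integral of $\beta_w(\theta')$ over $D$ is infinitesimal. This is uniform in $\theta'$ because $\Theta_*$ is internal. The integral of $\alpha_w(\theta')$ is at most $M$. Consequently
$$\sum_{\Theta_*}\lambda\,\beta_v\approx0\qquad\text{and}\qquad\sum_{\Theta_*}\lambda\,\alpha_v\beta_{v'}\approx0$$
for $\sigma_\theta^{\otimes2}$-a.e. $(v,v')\in D^2$. With (15), the first relation gives $Z(w)\approx\lambda(\Theta_*)+s(w)$ a.e. on $D$.

Since $L_v=(1+\alpha_v)(1-\beta_v)$ and $\alpha_v\beta_v=0$,
$$L_{\mathbf v}\ge1+\sum_i\alpha_{v_i}-\sum_j\beta_{v_j}-\sum_{i\ne j}\alpha_{v_i}\beta_{v_j}.$$
Sum against $\lambda$ over $\Theta_*$, and use (12) and $Z(w)\approx Z(\mathbf v)$. This yields
$$\operatorname{st}s(w)\ge\sum_{i=1}^r\operatorname{st}s(v_i)\quad\text{a.e. for }w\in D.$$
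The sublevel sets of $\operatorname{st}s$ in $D$ are therefore closed. By minimality, $\operatorname{st}s$ is a.e. equal to a finite constant. Since $r\ge2$, that constant is $0$.

It follows that $\|p_w-\pi(\cdot\mid\Theta_*)\|_1\approx0$ for a.e. $w\in D$. So each $\operatorname{st}\Psi_j(p_w)$ is a.e. constant on $D$. But children lie on the side opposite to their parent, so by (12) the set $D$ meets both $X$ and $Y$ in positive measure. This contradicts (6).

Hence (4) holds, and the original families satisfy $h_\pi(a,b)\approx0$. This contradicts $h_\pi(a,b)>c_0$. ∎

### 4.2. Proof of Corollary 2.4

Suppose that $\Delta(\mathscr E_m^{[T]},\mathscr F_m^{[T]})\to0$. It suffices to show that $\Delta(\mathscr E_m,\mathscr F_m)\to0$. Embed the sample spaces in $[1,2]$ and regard the laws as Lévy measures $\nu_\theta,\mu_\theta$ of mass one. By Example 3.1 and Theorem 2.3, $\Delta_J\to0$.

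If $H(\nu_\theta K+\kappa,\mu_\theta)\le\eta\le1$ on a finite parameter set, then $\|\nu_\theta K+\kappa-\mu_\theta\|_1\le3\eta$ there. Complete $K$ to a Markov kernel $K'$ by distributing its missing mass proportionally to $\kappa$, or arbitrarily if $\kappa=0$. Under $\nu_\theta$, that missing mass is within $3\eta$ of the mass of $\kappa$. Thus $\|\nu_\theta K'-\mu_\theta\|_1\le6\eta$. Property 2.1 and symmetry finish the proof. ∎

## Appendix

### A.1. A technical lemma

We keep the notation of Step 1. Let $\mathsf J,\mathsf J'$ be finite measures on pairs $(\theta,z)$, with conditional laws $p_z,p_z'$ given $z$. The triangle inequality gives
$$\sum_z\mathsf J(z)\|p_z-p'_z\|_1\le2\|\mathsf J-\mathsf J'\|_1.\tag{16}$$

**Lemma A.1.** *Let $c,c'$ be internal families with limited masses. Let $K,K'$ be Markov kernels such that*
$$\max_\theta\big(\|c_\theta K-c'_\theta\|_1+\|c'_\theta K'-c_\theta\|_1\big)\approx0.$$
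*Put $Q_\theta(z,z')=c_\theta(z)K(z,z')$, and let $\pi$ be any internal prior.*

*(a) For each test $\Psi$ and a.e. $\theta$, we have $\Psi(p_z)\approx\Psi(p_{z'})$ $Q_\theta$-a.e.*

*(b) For a.e. $\theta$ and every internal $t>0$, the ratios $p_z(\theta)/t$ and $p_{z'}(\theta)/t$ have the same standard part in $[0,\infty]$, $Q_\theta$-a.e.*

*(c) For all $\theta,\theta'$, we have $c_{\theta'}(z)/c_\theta(z)\approx c'_{\theta'}(z')/c'_\theta(z')$ $Q_\theta$-a.e.*

*Proof.* Let $E$ denote integration against $\pi_\theta Q_\theta(z,z')$, and put $q=E[p_z\mid z']$. By (16), $E\|q-p_{z'}\|_1\approx0$. With (2), this gives $E\psi(p_z)\approx E\psi(q)$ for every $\psi\in\mathcal V$.

(a) On the simplex, $\psi\vee t\in\mathcal V$ for $t\in[0,1]$, and $\psi^2=2\int_0^1(\psi\vee t-t)\,dt$. Hence $E\psi(p_z)^2\approx E\psi(q)^2$. Convexity gives $E[\psi(p_z)\mid z']\ge\psi(q)\ge0$, so
$$E\big(\psi(p_z)-\psi(q)\big)^2\le E\psi(p_z)^2-E\psi(q)^2\approx0.$$
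This proves (a) for members of $\mathcal V$, and therefore for tests.

(b) Let $\phi(u)=u/(1+u)$. For internal weights $t_\theta>0$, put $\Phi(p)=\sum_\theta t_\theta\phi(p(\theta)/t_\theta)$. This function is concave. On the simplex its tangent planes have the form $\langle u,p\rangle$ with $u\in[0,2]^\Theta$, so $1-\Phi/2\in\mathcal V$. Moreover,
$$\phi(v)+\phi'(v)(u-v)-\phi(u)=\frac{(u-v)^2}{(1+u)(1+v)^2}\ge u\big(\phi(u)-\phi(v)\big)^2.$$
Given $(z,z')$, the law of $\theta$ is $p_z$. Therefore
$$E\Big(\phi\big(p_z(\theta)/t_\theta\big)-\phi\big(q(\theta)/t_\theta\big)\Big)^2\le E\Phi(q)-E\Phi(p_z)\approx0.$$
For each $\theta$, choose $t_\theta$ so that the $Q_\theta$-integral of this square is at least half its supremum over $t$. That supremum is then infinitesimal for a.e. $\theta$. Finally $E|p_{z'}(\theta)/q(\theta)-1|\le E\|p_{z'}-q\|_1\approx0$, so $q$ can be replaced by $p_{z'}$.

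(c) Apply (a) with the uniform prior on $\{\theta,\theta'\}$ and $\Psi(p)=p(\theta')$. The likelihood ratios are $Q_\theta$-a.e. limited, so closeness of the posteriors gives the claim. ∎

### A.2. Proofs of the examples

**Proof of Example 3.3.** Within each family, all squared distances $H^2$ are at most $8m\sinh^2(1/(2\sqrt m))\le3$. Let $S$ and $S'$ be $m^{-1/2}$ times the sums of the observed points, under $a$ and $b$ respectively. They are sufficient. The likelihood ratio of $i$ against $0$ is $e^{S_i}/E_0e^{S_i}$, and similarly for $S'$.

*Choice of the vectors.* We use the soft covering argument of information theory [18, 6], in its multiple-access form [16]. Let $\mathsf h_n$ be the entropy of a sum of $n$ fair signs. The increment $\mathsf h_{n+1}-\mathsf h_n$ is the mutual information between one sign and the sum of $n+1$ signs, so it decreases in $n$. Also $\mathsf h_n=\frac12\log n+\text{const}+o(1)$. Call a pair of positive integers $(k,l)$ *rich* if
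$$\frac{k\log2}{2m}>\mathsf h_{k+l}-\mathsf h_l.$$

Fix $m$ and a rich pair, draw the $c_j$ independently from $U$, and let $N\to\infty$. Write $Q_n=U^{*n}$. We claim that
$$E\|U_c^{*k}*Q_l-Q_{k+l}\|_{TV}\to0.\tag{17}$$
Repeated indices have vanishing probability. We may thus replace $U_c^{*k}*Q_l$ by the law $P_c$ obtained from $k$ distinct indices. By symmetry, a draw from $P_c$ may be written $s=c_1+\dots+c_k+\zeta$ with $\zeta\sim Q_l$. Put $R=P_c(s)/Q_{k+l}(s)$. Grouping the index sets by their intersection $I$ with $\{1,\dots,k\}$ gives
$$E[R\mid c_1,\dots,c_k,s]\le1+C_k\sum_{I\ne\emptyset}J^{-|I|}\,\frac{Q_{k+l-|I|}\big(s-\sum_{i\in I}c_i\big)}{Q_{k+l}(s)}.$$
By the law of large numbers, the last ratio equals $\exp\{N(\mathsf h_{k+l}-\mathsf h_{k+l-|I|})+o_P(N)\}$. By concavity and richness,
$$\mathsf h_{k+l}-\mathsf h_{k+l-|I|}\le\frac{|I|}k(\mathsf h_{k+l}-\mathsf h_l)<\frac{|I|\log2}{2m}.$$
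The conditional expectation is therefore at most $1+o(1)$ on an event $\Omega$ of probability $1-o(1)$, determined by $c_1,\dots,c_k,s$. Since $E[1/R]\le1$, we get $E[(R+1/R-2)1_\Omega]\to0$. Hence $R\to1$ in probability, which proves (17).

By (17) and Hoeffding's inequality, we can fix $N\ge m^2$ and the vectors $c_j$ with two properties. The distance in (17) is at most $1/m$ for all rich pairs with $k,l\le m^2$. Every coordinate of the mean of $U_c$ is at most $1/m$ in absolute value. The second property implies that, uniformly in $i$, the exponential moments of $S_i$ and $S_i'$ under parameter $0$ converge to those of $\mathcal N(0,2T)$.

*The case $T\ge1$.* Under $a_0$, the numbers $k,l$ of points drawn from $U_c$ and $U$ are independent Poisson$(Tm)$ variables. If $T>1$, the pair is rich with probability tending to one. The laws of $S$ and $S'$ under parameter $0$ are then asymptotically equal in total variation. The likelihood ratios are bounded in $L^2$, so this holds uniformly over the parameters.

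Changing $T$ by $\varepsilon$ moves either experiment by at most $\sqrt{3\varepsilon}$ in $\Delta$, because the additional time can be simulated under parameter $0$. This gives equivalence at $T=1$.

*The case $T<1$.* Suppose $\Delta\to0$ along a subsequence. Apply Lemma A.1(c), along any ultrafilter, to the parameter $0$ and the worst coordinate $i$. The kernels couple $S$ and $S'$ under parameter $0$ so that $S_i-S_i'\to0$ in probability, uniformly in $i$. Bounded fourth moments give $E|S-S'|^2=o(N)$.

Let $\mathcal C$ be $m^{-1/2}$ times the set of sums of at most $(1+\varepsilon)Tm$ of the $c_j$, repetitions allowed. Then $|\mathcal C|\le2^{(1+\varepsilon)TN/2+o(N)}$. The contribution to $S$ of the points drawn from $U$ has squared norm $(T+o_P(1))N$. So, with probability tending to one,
$$\operatorname{dist}(S',\mathcal C)^2\le(1+\varepsilon)TN,\qquad|S'|^2\ge2(1-\varepsilon)TN.\tag{18}$$

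Condition on the number $n=(2T+o(1))m$ of points under $b_0$. A sum of $n$ fair signs takes the value $s$ with probability at most $(1+o(1))\sqrt{2/(\pi n)}\,e^{-s^2/(2n+2)}$. This follows from Stirling's formula at the center, together with the bound $\frac{n-s}{n+s+2}\le e^{-2(s+1)/(n+1)}$ on consecutive ratios for $s\ge0$. Hence each value of $S'$ allowed by (18) has probability at most
$$\big[(\pi Tm)^{-1/2}e^{-(1-\varepsilon)/2+o(1)}\big]^N.$$
These values lie on a cubic lattice of mesh $2/\sqrt m$. Sum $e^{-|y-u|^2/(2T)}$ over its points $y$. It follows that a ball with center $u$ and squared radius $(1+\varepsilon)TN$ contains at most
$$\big[(\pi Tm/2)^{1/2}e^{(1+\varepsilon)/2+o(1)}\big]^N$$
lattice points. The conditional probability of (18) is therefore at most $2^{((1+\varepsilon)T-1)N/2}e^{\varepsilon N+o(N)}$. For small $\varepsilon$ this tends to zero, a contradiction. ∎

**Proof of Example 3.4.** Each experiment is a product of $N$ identical binary experiments. In one factor, the sum of the marks $j$ is sufficient. Call it $S_a$ or $S_b$. Under parameter $0$, the cumulant generating functions are $T\varphi(z)$ and $T(\varphi(z)+z+r(z))$, where
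$$\varphi(z)=m\sum_j(e^{jz}-1),\qquad r(z)=\tfrac43\sinh z-\tfrac16\sinh2z-z=O(z^5).$$
Constants below may depend on $T$.

*Integer $T$.* Let $t\in\{0,m^{-1/2}\}$ correspond to the parameter. The characteristic function of $S_a$ is $\exp\{T(\varphi(t+iu)-\varphi(t))\}$. Its modulus is at most $e^{-cmu^2}$ for $|u|\le\pi$. That of $S_b-T$ is obtained by multiplying by $\exp\{T(r(t+iu)-r(t))\}$. The difference between the two is thus $O\big(e^{-cmu^2}(|u|^5+m^{-5/2})\big)$.

Both variables are integer valued. By Fourier inversion, their probability mass functions differ uniformly by $O(m^{-3})$. Both have bounded exponential moments at scale $\sqrt m$, so their masses outside $[-3\sqrt m\log m,\,3\sqrt m\log m]$ are $O(m^{-3})$. Their total variation distance is therefore $O(m^{-5/2}\log m)$. Summing over the factors gives $\Delta=O(m^{-1/4}\log m)$.

*Non-integer $T$.* We amplify a small difference of Bayes risks, in the manner of [4, 14]. In one factor the log-likelihood ratios are
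$$\ell_a=\frac{S_a}{\sqrt m}-T\varphi(m^{-1/2}),\qquad \ell_b=\frac{S_b-T}{\sqrt m}-T\varphi(m^{-1/2})-Tr(m^{-1/2}).$$
Use the uniform prior, and let $p_a,p_b$ be the posterior probabilities $(1+e^{-\ell})^{-1}$. Let $\Gamma$ be the set of possible values of $p_a$. The variables $\ell_b$ are bounded in probability, and they stay at distance at least $c/\sqrt m$ from the lattice carrying $\ell_a$. Hence, for some $c_1>0$ and all large $m$,
$$E\operatorname{dist}(p_b,\Gamma)^2\ge c_1/m.$$

Put $v_a=E[p_a(1-p_a)]$ and $v_b=E[p_b(1-p_b)]$. The identity $\int e^{iu\ell}/\cosh(\pi u)\,du=1/\cosh(\ell/2)$ gives, in either model,
$$v=\frac14\int_{\mathbb R}\frac{E_0e^{z\ell}}{\cosh\pi u}\,du,\qquad z=\tfrac12+iu.$$
Both transforms have modulus at most one, and
$$E_0e^{z\ell_b}=E_0e^{z\ell_a}\exp\big\{T\big(r(z/\sqrt m)-z\,r(1/\sqrt m)\big)\big\}.$$
They therefore differ by $O(|z|^5m^{-5/2})$, and $v_b-v_a=O(m^{-5/2})$.

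Consider the problem of choosing $q\in\Gamma^N$, with loss one if
$$\sum_{i=1}^N(\theta_i-q_i)^2>N\Big(v_a+\frac{c_1}{2m}\Big)$$
and loss zero otherwise. In the first experiment, take for $q_i$ the posterior probabilities. By Chebyshev's inequality the risk is $O(m^2/N)=o(1)$.

In the second experiment, condition on the data and on any decision $q$. The summands are independent and lie in $[0,1]$. Their conditional means are at least $p_{b,i}(1-p_{b,i})+\operatorname{dist}(p_{b,i},\Gamma)^2$. These lower bounds are bounded i.i.d. variables with mean at least $v_a+c_1/m-O(m^{-5/2})$. Two applications of Chebyshev's inequality show that every decision has risk $1-O(m^2/N)$. By Property 2.1, $\Delta\to1$. ∎
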